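# The Revenue Cost of Inference under Unknown Customer Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric choice model lets a seller evaluate assortments that it never offers, but the resulting inference can fail when customers are heterogeneous. We show that information can still be shared across assortments when the distribution of tastes has no parametric form. Demand is an arbitrary mixture of multinomial logits in which no single product dominates a display, and each customer makes one choice. There are $N$ products and $K$ slots, and each experimental offer differs from an incumbent assortment in at most $s\le K$ products. If $s\ge C\log(1/\varepsilon)$, all revenue comparisons can be estimated to accuracy $\varepsilon$ from $N^{O(1)}(1/\varepsilon)^{O(\log(2N/s))}$ customers. This number is polynomial when $s$ is a fixed fraction of $N$. A lower bound on forgone revenue matches the exponent of $1/\varepsilon$ up to a constant factor. In the same polynomial regime, a singleton pilot followed by a fixed schedule can require superpolynomial cost. We also show that, for large $N/K$ and horizons up to exponential in $K$, minimax regret is $T^{1-\Theta(1/\log(N/K))}$ up to factors polynomial in $N$. The guarantees concern samples and revenue, not running time.

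## 1. Introduction

### 1.1. Overview of the problem

An online retailer can test only a few of the displays that it might use. It relies on a choice model to evaluate the others. The multinomial logit (MNL) model is a common choice and has performed well in a large field experiment at Alibaba (Feldman et al. 2022).

Zuo and Qin (2025) study how much revenue such an evaluation costs. Under a parametric model, inexpensive offers can inform comparisons between assortments that are never shown, and they characterize the best use of an opportunity-cost budget. They also document the risk. In their Expedia-calibrated simulations, replacing one customer type by two lowers the coverage of nominal 95% intervals to about 45% in the worst market. Their model-free alternative offers every target assortment directly. Comparing all displays of $K$ products then requires $\binom NK$ separate tests.

We ask whether a seller must choose between these two approaches. We allow any number of customer types and any dependence among tastes for different products. The seller observes no covariates and never sees the same customer twice. It may also be required to keep every offer close to the display currently in use.

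### 1.2. Related Literature

Simchi-Levi and Wang (2023) establish an inverse-square-root tradeoff between regret and estimation error. Xie et al. (2026) study combinatorial bandits, and Ma et al. (2026) give a general lower bound that prices information in units of regret. Zuo and Qin (2025) obtain the oracle frontier for finite-dimensional choice models. For MNL demand, Agrawal et al. (2019) attain regret $\widetilde O(\sqrt{NT})$. We show that heterogeneity changes the exponents in both problems.

Mixed logit models can approximate any random utility model (McFadden and Train 2000). A single MNL can be learned on all assortments from $O(N\varepsilon^{-2}\log N)$ choices (Chierichetti et al. 2026). Guarantees for mixtures use a small number of components (Chierichetti et al. 2018) or repeated choices by each customer (Hu et al. 2022). For general random utility models, Chierichetti et al. (2024) show that offers of size $\Theta(\sqrt N)$ are necessary and sufficient to predict all choices to constant accuracy. Their learning algorithms use a number of queries exponential in $\sqrt N$. To our knowledge, no polynomial bound that is uniform over assortments was known for the class studied here.

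Our moment recursion builds on the degree-by-degree compression of Liu and Li (2022) and Diakonikolas and Kane (2024). Those methods assume finitely many components and sample access to estimators of the moment tensors. We have neither. We span the compressed space with points from a fitted distribution, so that every required moment can be measured by a randomized offer. We also use Maurey's sampling argument and analytic continuation by a change of variable, as in Barvinok (2016). The lower bounds hide a parity, a standard device in statistical-query learning (e.g., Feldman 2012).

### 1.3. Contributions

First, we determine *the exponent of the revenue cost of learning all comparisons*. Theorems 1 and 2 show that it is of order $\log(2N/s)$ when an offer may change $s$ products. They also show that order $\log(1/\varepsilon)$ changes are necessary and sufficient for accuracy $\varepsilon$. Corollary 1 gives the corresponding result under a cap on the opportunity cost of each offer.

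Second, we give *an experiment that attains this order*. It learns high-order moments of the taste distribution in logarithmically many batches. Theorem 3 shows that no schedule fixed after a singleton pilot can replace it.

Third, we determine *how heterogeneity changes the regret exponent*. Theorem 4 gives sublinear regret with a prefactor polynomial in $N$, together with a lower bound of the same form.

## 2. Assortment Experimentation with Heterogeneous Customers

### 2.1. Mixed Logit Environment

There are $N$ products and a capacity $K$, with $2\le K\le N$. In round $t\ge1$ the seller offers $S_t\subseteq[N]$ with $|S_t|\le K$. The customer has an unobserved attraction vector $V\in[0,\infty)^N$, drawn independently from an unknown distribution $G$. The outside option has $V_0=1$. The seller observes one choice, with law

$$p_G(i\mid S)=\mathbb E_G\left[\frac{V_i}{1+\sum_{j\in S}V_j}\right],\qquad i\in S\cup\{0\}.$$

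**Assumption 1 (No dominant product).** For known $B\ge1$ and $K_0\in\{0,\dots,K\}$, almost surely
$$K\max_{j\in[N]}V_j\le B\Bigl(1+K_0\min_{j\in[N]}V_j\Bigr).$$

Let $\mathcal G(B,K_0)$ be the class of all such distributions. The target assortments are $\mathcal T=\{S:K_0\le|S|\le K\}$. Two cases are of main interest.

- With $K_0=0$, the assumption is $V_j\le B/K$, and every feasible assortment is a target. Attractions may vanish, so customers may have arbitrary consideration sets.
- With $K_0=K$, the targets are the full displays. The assumption holds with $B=v_{\max}/v_{\min}$ whenever $V\in[v_{\min},v_{\max}]^N$. This is the bounded-attraction condition of Zuo and Qin (2025), applied to each customer.

Some restriction is needed. Without one, the offer-size lower bound of Chierichetti et al. (2024) would rule out Theorem 1 for an empty incumbent.

### 2.2. Revenue, Regret, and Inferential Targets

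Product $i$ has known revenue $r_i\in[0,1]$. Expected revenue and opportunity cost are
$$R_G(S)=\sum_{i\in S}r_i\,p_G(i\mid S),\qquad d_G(S)=\max_{|S'|\le K}R_G(S')-R_G(S).$$
The target contrasts are all differences $R_G(S)-R_G(S')$ with $S,S'\in\mathcal T$.

An experiment consists of a nonanticipating randomized policy, an almost surely finite stopping time $\tau$, and contrast estimates. It is *$(\varepsilon,\delta)$-accurate* if, for every $G$ in the class, all estimates are simultaneously within $\varepsilon$ with probability at least $1-\delta$. Its *revenue cost* is
$$\sup_G\ \mathbb E_G\sum_{t\le\tau}d_G(S_t).$$
Since $d_G\le1$, a bound on the number of customers also bounds the revenue cost.

### 2.3. Local Experiments

Fix an incumbent $S_0\in\mathcal T$, which need not be optimal. An experiment is *$s$-local* if $|S_t\triangle S_0|\le s$ in every round. We take $s\le K$ and write
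$$\rho:=2N/s\ge2.$$
The positive constants $c,C,C_1,\dots$ depend only on $B$.

## 3. The Frontier between Revenue and Precision

### 3.1. Upper and Lower Bounds

**Theorem 1 (Learning all comparisons).** *Let $\varepsilon,\delta\in(0,1/2]$, and let $s$ be an integer with $C\log(1/\varepsilon)\le s\le K$. For all revenues and every incumbent, there is an $s$-local experiment that is $(\varepsilon,\delta)$-accurate over $\mathcal G(B,K_0)$ and uses at most*
$$N^{C}\,(1/\varepsilon)^{C\log\rho}\,\log(1/\delta)$$
*customers. It runs in at most $C\log(s/\varepsilon)$ batches.*

*Proof.* See Appendix A.4.

When $s$ is a fixed fraction of $N$, the bound is polynomial in $N$ and $1/\varepsilon$. There are exponentially many targets in this regime whenever $K_0=0$ or $K\le N/2$. They may have no product in common with the incumbent.

**Theorem 2 (Lower bound on revenue cost).** *Let $k$ be an integer with $1\le k\le K/2$, and let $\varepsilon\le32^{-k-1}/3$. There are revenues and an incumbent for which every $s$-local experiment that is $(\varepsilon,1/4)$-accurate over $\mathcal G(1,0)$ has revenue cost at least $\rho^{(k-1)/2}/20$. If $s<k$, no such experiment exists.*

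*Proof.* See Appendix B.2.

Suppose that $\varepsilon$ is below an absolute constant and $C\log(1/\varepsilon)\le s\le K$. The largest admissible $k$ then satisfies $k-1\ge\frac15\log(1/\varepsilon)$. Let $\mathrm{Cost}$ be the least revenue cost of an $s$-local, $(\varepsilon,1/4)$-accurate experiment over $\mathcal G(B,0)$, in the worst case over revenues and incumbents. The two theorems give

$$\tfrac1{20}\,(1/\varepsilon)^{\frac1{10}\log(2N/s)}\ \le\ \mathrm{Cost}\ \le\ N^C(1/\varepsilon)^{C\log(2N/s)}.\tag{1}$$

For $s=K$, the proof of the lower bound applies to all experiments, whether local or not.

### 3.2. A Cap on the Cost of Each Offer

A seller may wish to limit the expected loss on every visit.

**Corollary 1 (Per-offer cap).** *Let $K_0=0$ and $\eta\in(0,1]$. In place of locality, require $R_G(S_t)\ge R_G(S_0)-\eta$ in every round, almost surely under every $G$. Suppose that $\varepsilon$ is below an absolute constant and $\log(1/\varepsilon)\le c\eta K$. With $\lambda=\log\{2N/(\eta K)\}$, the least worst-case revenue cost lies between $c\,\varepsilon^{-c\lambda}$ and $N^C\varepsilon^{-C\lambda}$.*

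*Proof.* Adding or removing product $j$ changes a customer's expected revenue by at most $V_j\le B/K$. The upper bound follows from Theorem 1 with $s=\lfloor\eta K/B\rfloor$. By (B.2) below, the proof of Theorem 2 applies with $s=\min\{K,40\eta K\}$. For this value, $\log\rho\ge\max\{\log2,\lambda-\log40\}\ge c\lambda$. ∎

A cap $\eta$ on the *average* loss relative to the incumbent can be met by interleaving incumbent offers. This multiplies the number of customers by $1/\eta$, in line with the inverse-budget law of Zuo and Qin (2025). A cap on *each* offer enters the bounds through the much larger factor $(1/\eta)^{\Theta(\log(1/\varepsilon))}$.

## 4. Learning and Implementing the Design

We estimate $p_G(i\mid S)$ for one product $i$ and all targets containing it. The procedure is run for all $i$ in parallel. We first express these probabilities through low-order moments. We then show how offers measure certain combinations of moments, and finally select a short list of combinations that determines the rest.

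### 4.1. From Choice Probabilities to Moments

Fix $i$ and put
$$J=[N]\setminus\{i\},\quad m=\lfloor s/2\rfloor,\quad h=\frac1{4\rho},\quad \theta=\frac1{16B},\quad M=100B.$$
Choose $H\subseteq S_0\setminus\{i\}$ of size $\min\{|S_0\setminus\{i\}|,K-m\}$, and set $x^0=(1-h^2)\mathbf 1_H\in[0,1]^J$.

For an attraction vector $V$ and a real variable $t>0$, define
$$a_j=1-e^{-tV_j},\qquad u=K\max_{j\in[N]}a_j,\qquad \Lambda(dV,dt)=KV_ie^{-t(1+V_i)}\,dt\,G(dV).$$
Consider the multilinear polynomial
$$F(x)=\int\prod_{j\in J}(1-x_ja_j)\,d\Lambda .$$
Integration over $t$ gives $F(\mathbf 1_Q)=Kp_G(i\mid Q\cup\{i\})$. For $x\in[0,1]^J$, the value $F(x)$ is the mean of this quantity when each $j$ enters $Q$ independently with probability $x_j$.

Set $d\Lambda'=\prod_j(1-x_j^0a_j)\,d\Lambda$ and $w_j=a_j/(1-x^0_ja_j)$. Then
$$F(x^0+y)=\int\prod_{j\in J}(1-y_jw_j)\,d\Lambda',\qquad 0\le w_j\le \frac{u}{h^2K}\le\frac1{h^2}.\tag{2}$$

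For a target $S\ni i$, take $y=\mathbf 1_{S\setminus\{i\}}-x^0$. It satisfies $\|y\|_\infty\le1$ and $\|y\|_1\le2K$. Let
$$f(z)=F(x^0+zy)=\sum_d f_dz^d,\qquad f_d=(-1)^d\int e_d(y\circ w)\,d\Lambda'.$$
Here $e_d$ is the elementary symmetric polynomial of degree $d$, and $\circ$ is the coordinatewise product. The quantity we need is $f(1)=Kp_G(i\mid S)$.

**Lemma 1 (Continuation from the incumbent).** *We have $\int e^{2\theta u}d\Lambda'\le M$. There is $\kappa\in(0,1)$, depending only on $B$, with the following property. For each $k$ there are real numbers $\beta_0,\dots,\beta_k$, depending only on $B$ and $k$, such that $|\beta_d|\le2^d/(1-\kappa)$ and, for every target $S\ni i$,*
$$\Bigl|f(1)-\sum_{d\le k}\beta_df_d\Bigr|\le\frac{M\kappa^{k+1}}{1-\kappa}.$$

*Proof.* See Appendix A.1.

Degrees up to order $\log(1/\varepsilon)$ therefore suffice. There are $N^{\Theta(\log(1/\varepsilon))}$ moments of these degrees, so we cannot afford to estimate them one at a time.

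### 4.2. Measuring Moments with Randomized Offers

The function $F$ contains only multilinear moments of $w$, whereas our recursion also needs squares. We obtain them by passing to binary variables with the same multilinear moments.

For a positive integer $D$, put
$$U=\theta^{-1}D\log(1/h),\qquad b=\frac{U}{h^2K}.$$
Define a probability measure $\nu$ on vectors $\xi\in\{0,1\}^J$ as follows. Draw $(V,t)$ from the subprobability measure $\mathbf 1\{u\le U\}\Lambda'/M$. Given $(V,t)$, draw the $\xi_j$ independently with means $w_j/b$, which are at most one by (2). Assign the remaining mass to $\xi=0$. Every multilinear polynomial $P$ with $P(0)=0$ then satisfies
$$M\int P(b\xi)\,d\nu=\int_{u\le U}P(w)\,d\Lambda'.\tag{3}$$
Lemma 1 controls the omitted part:
$$\int_{u>U}e^{\theta u}\,d\Lambda'\le Me^{-\theta U}=Mh^D.\tag{4}$$

A *probe* with parameter $y'\in[0,h^2]^J$ uses one customer. Draw $Q\subseteq J$ with independent inclusion probabilities $x^0_j+y'_j$. If $|Q\triangle H|<m$, offer $Q\cup\{i\}$ and record $K$ times the indicator that $i$ is chosen. Otherwise, offer $S_0$ and record zero.

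For $E\subseteq J$, write $\ell_E(\xi)=N^{-1}\sum_{j\in E}\xi_j\in[0,1]$.

**Lemma 2 (Measurable products).** *Suppose that $s\ge4$ and $D\le m$. Every probe is feasible and $s$-local, and its record has mean within $Kh^D$ of $F(x^0+y')$. For $1\le d\le D$ and any $E_1,\dots,E_d\subseteq J$, one randomly selected probe yields a variable $X$ with*
$$|X|\le2K4^Dh^{-d},\qquad\Bigl|\mathbb EX-\int\prod_{l\le d}\ell_{E_l}\,d\nu\Bigr|\le4Kh^{-d}\rho^{-D}.$$

*Proof.* See Appendix A.2.

### 4.3. Selecting the Moments

The next lemma applies to any distribution on a finite subset of the unit ball. Its bounds do not depend on the size of the support. Tensor norms are Euclidean.

**Lemma 3 (Adaptive moment recovery).** *Let $\nu$ be a probability measure on a known finite subset $\mathcal X$ of the unit ball of $\mathbb R^J$, and let $\gamma\in(0,1)$. A request specifies a product of at most $2k$ linear forms in $\zeta$. At most two factors are coordinates, and the others have the form $\langle\zeta',\zeta\rangle$ with $\zeta'\in\mathcal X$. Suppose that each request returns the $\nu$-integral of its product to within $\gamma^4/(2N)$.*

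*Then $k$ batches, each of at most $8N^2\gamma^{-8}$ requests, yield a probability measure $\mu$ on $\mathcal X$ such that*
$$\Bigl|\int\langle\alpha,\zeta^{\otimes d}\rangle\,d(\mu-\nu)\Bigr|\le5\cdot2^k\gamma\,\|\alpha\|$$
*for every $d\le k$ and every tensor $\alpha$ of order $d$.*

*Proof.* See Appendix A.3.

We apply the lemma to $\zeta=\xi/\sqrt N$. Then $\langle\zeta',\zeta\rangle=\ell_E(\xi)$, where $E$ is the support of $\zeta'$, and $\zeta_j=\sqrt N\,\ell_{\{j\}}(\xi)$. Each request is thus a product from Lemma 2, multiplied by a factor of at most $N$.

**Algorithm 1 (Local moment experiment).** The constant $C_3$ and the integer $A\ge4$ are fixed in Appendix A.4.

1. Set $k=\lceil C_3\log(1/\varepsilon)+\log N/\log\rho\rceil$, $\gamma=\rho^{-Ak}$, and $D=(4A+13)k$.
2. For each product $i$, obtain an estimate $\widehat f_0$ of $F(x^0)$ by averaging probes with $y'=0$.
3. For each product $i$, run the procedure of Lemma 3 to obtain $\mu$. Answer each request by averaging fresh variables from Lemma 2.
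4. For each target $S\ni i$ and $1\le d\le k$, set $\widehat f_d=M(-b)^d\int e_d(y\circ\xi)\,d\mu$.
5. Set $\widehat p(i\mid S)=K^{-1}\sum_{d\le k}\beta_d\widehat f_d$ and report the plug-in contrasts.

### 4.4. The Need for Adaptation

The implementation tested by Zuo and Qin (2025) uses a singleton pilot and then a fixed schedule. That architecture cannot attain Theorem 1, whatever estimator it uses.

**Theorem 3 (Schedules fixed after a singleton pilot).** *Let $N\ge2K$, let $k$ be an integer with $2\le k\le K/2$, and let $\varepsilon\le32^{-k-1}/3$. Consider experiments that first offer singletons and then fix all remaining offers, which need not be local. For suitable revenues, every such experiment that is $(\varepsilon,1/4)$-accurate over $\mathcal G(1,0)$ has revenue cost at least*
$$\frac1{20K}\Bigl(\frac{2K}{k}\Bigr)^{(k-1)/2}.$$

*Proof.* See Appendix B.3.

At $N=2K$ and $\varepsilon=1/N$, this cost is $N^{\Omega(\log N)}$. Algorithm 1 with $s=K$ uses $N^{O(1)}$ customers.

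## 5. Minimax Regret

Let $\mathcal R_T$ be the minimax value of $\mathbb E_G\sum_{t\le T}d_G(S_t)$ over $\mathcal G(B,0)$, in the worst case over the known revenues. Offers are subject only to the capacity constraint.

**Theorem 4 (Regret under unknown heterogeneity).** *For all $N,K,T$,*
$$\mathcal R_T\le N^C\,T^{\,1-c/\log(2N/K)}.$$
*Let $L=\lfloor N/K\rfloor$. If $L\ge64$, $K\ge16$, and $2T\le L^{\lfloor K/2\rfloor}$, then*
$$\mathcal R_T\ge c\,T^{\,1-5/\log_2L}.$$

*Proof.* See Appendix B.4.

When $K$ is a fixed fraction of $N$, average regret becomes small after polynomially many rounds. When $L>1024$, no bound of the form $N^{O(1)}\sqrt T$ can hold. An upper limit on $T$ is unavoidable in the lower bound, because a sufficiently patient seller can treat each assortment as a separate arm.

## 6. Conclusion

Offers close to an incumbent can inform every revenue comparison, even when the distribution of tastes is arbitrary within Assumption 1. The cost of doing so is governed by the ratio of the catalog size to the number of products that an offer may change.

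The exponents are determined only up to constant factors. The constants in the upper bounds are large, and the lower bounds are proved for $K_0=0$. Algorithm 1 fits distributions on $\{0,1\}^J$, and a direct implementation takes exponential time. Whether its guarantee can be attained in polynomial time remains open.

# Electronic Companion

## A. Proofs for the Upper Bound

### A.1. Proof of Lemma 1

We first show that every $x\in[0,1]^J$ with $\sum_jx_j\ge K_0/4-1$ satisfies
$$\int\exp\Bigl(2\theta u-\sum_jx_ja_j\Bigr)d\Lambda\le M.\tag{A.1}$$

Fix $V$, with largest coordinate $\overline v$ and smallest coordinate $\underline v$. We may assume $\overline v>0$. Since $u=K(1-e^{-t\overline v})$, concavity gives $t\ge u/(K\overline v)$ and $a_j\ge\underline v\,u/(K\overline v)$. The last quantity lies in $[0,1]$. Assumption 1 therefore implies
$$t+\sum_jx_ja_j\ge\frac{(1+K_0\underline v)\,u}{4K\overline v}-1\ge4\theta u-1.$$
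The integral over $t$ in (A.1) is thus at most $e\int_0^\infty KV_ie^{-tV_i}e^{-2\theta u}\,dt$.

On $t\overline v\le1$ we have $u\ge Kt\overline v/2$, so this range contributes at most $e/\theta$. On $t\overline v>1$ we have $u\ge K/2$, so this range contributes at most $eKe^{-\theta K}\le e/\theta$. Since $2e/\theta\le M$, (A.1) follows.

We have $|H|\ge\min\{K_0-1,K/2\}\ge K_0/2-1$. Hence $x^0$ satisfies the condition for (A.1), which gives $\int e^{2\theta u}d\Lambda'\le M$. The vector $\mathbf 1_{S\setminus\{i\}}$ also satisfies the condition. So does every point of the segment between the two.

Let $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\theta\}$. For $z\in\Omega$, let $z'$ be the nearest point of $[0,1]$ and put $x=x^0+z'y$. Then
$$\prod_j\bigl|1-(x_j^0+zy_j)a_j\bigr|\le\prod_j\bigl(1-x_ja_j+\theta|y_j|a_j\bigr)\le\exp\Bigl(2\theta u-\sum_jx_ja_j\Bigr).$$
Thus $|f|\le M$ on $\Omega$.

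By the Riemann mapping theorem, there is a conformal map $\psi$ from the unit disk onto $\Omega$ with $\psi(0)=0$. After a rotation, $\psi(\kappa)=1$ for some $\kappa\in(0,1)$. Write $f(\psi(z))=\sum_nc_nz^n$. Cauchy's estimate gives $|c_n|\le M$, so
$$\Bigl|f(1)-\sum_{n\le k}c_n\kappa^n\Bigr|\le\frac{M\kappa^{k+1}}{1-\kappa}.$$

Let $\psi_{n,d}$ be the coefficient of $z^n$ in $\psi^d$. Since $\psi(0)=0$ and $|\psi|\le2$, we have $c_n=\sum_{d\le n}f_d\psi_{n,d}$ and $|\psi_{n,d}|\le2^d$. The numbers $f(1)$ and $f_d$ are real, so $\beta_d=\operatorname{Re}\sum_{n=d}^k\kappa^n\psi_{n,d}$ has the required properties. ∎

### A.2. Proof of Lemma 2

If $|Q\triangle H|<m$, the offer has at most $1+(K-m)+(m-1)=K$ products. It differs from $S_0$ in at most $1+m+(m-1)\le s$ products.

Each coordinate of $\mathbf 1_Q$ differs from that of $\mathbf 1_H$ with probability at most $h^2$. Since $Nh=s/8$ and $m\ge2s/5$,
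$$\mathbb P(|Q\triangle H|\ge m)\le\frac{(Nh^2)^m}{m!}\le\Bigl(\frac{ehs}{8m}\Bigr)^m\le h^m\le h^D.$$
This proves the claims about a single probe.

Put $q_l=1-e^{-h\ell_{E_l}}\in[0,h]$. Then
$$\prod_{l\le d}\ell_{E_l}=h^{-d}\prod_{l\le d}\{-\log(1-q_l)\}.$$
The last product is a power series in $q_1,\dots,q_d$ with nonnegative coefficients. Its value at $(1/2,\dots,1/2)$ is less than one, so the coefficients of total degree $n$ sum to at most $2^n$. Since $h\le1/8$, discarding the degrees above $D$ changes the right side by at most $h^{-d}(2h)^D$.

Each monomial of degree $n$ expands into $2^n$ signed exponentials. The truncated expression therefore equals a finite sum $\sum_\lambda c_\lambda e^{-\langle\lambda,\xi\rangle}$, where
$$0\le\lambda_j\le hD/N,\qquad W:=\sum_\lambda|c_\lambda|\le2\cdot4^Dh^{-d},\qquad\sum_\lambda c_\lambda=0.$$
The last identity follows by setting $\xi=0$.

Define $y^\lambda_j=(1-e^{-\lambda_j})/b$. Because $U\ge D$, we have $0\le y_j^\lambda\le h^3DK/(NU)\le h^2$. Because $\xi$ is binary, $e^{-\langle\lambda,\xi\rangle}=\prod_j(1-y^\lambda_jb\xi_j)$. Equation (3) gives
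$$\int\sum_\lambda c_\lambda e^{-\langle\lambda,\xi\rangle}d\nu=\frac1M\sum_\lambda c_\lambda\int_{u\le U}\prod_j(1-y_j^\lambda w_j)\,d\Lambda'.$$
Each product on the right lies in $[0,1]$. By (2) and (4), the right side is within $Wh^D$ of $M^{-1}\sum_\lambda c_\lambda F(x^0+y^\lambda)$.

Select $\lambda$ with probability $|c_\lambda|/W$ and run the probe $y^\lambda$. Let $X$ be its record multiplied by $\operatorname{sign}(c_\lambda)W/M$. Then $|X|\le KW$, and the total bias is at most
$$h^{-d}(2h)^D+Wh^D+WKh^D/M\le4Kh^{-d}(4h)^D.$$
Finally, $4h=1/\rho$. ∎

### A.3. Proof of Lemma 3

For a tensor $\alpha$ of order $d$, write $\|\alpha\|_\mu$ for the $L^2(\mu)$ norm of $\langle\alpha,\zeta^{\otimes d}\rangle$. Let $\mathcal V_d$ be the set of probability measures on $\mathcal X$ that match all answers in the first $d$ batches to within $\gamma^4/(2N)$. These sets are nested and contain $\nu$.

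Put $\gamma_d=5(2^d-1)\gamma$. We choose the batches so that, for all $\mu,\mu'\in\mathcal V_d$ and all $\alpha$ of order $d$,
$$\bigl|\|\alpha\|_\mu-\|\alpha\|_{\mu'}\bigr|\le\gamma_d\|\alpha\|,\qquad\Bigl|\int\langle\alpha,\zeta^{\otimes d}\rangle\,d(\mu-\mu')\Bigr|\le\gamma_d\|\alpha\|.\tag{A.2}$$
Any member of $\mathcal V_k$ then satisfies the lemma. The claim is trivial for $d=0$. Assume that it holds for some $d<k$.

*Choosing the next batch.* Take any $\mu_*\in\mathcal V_d$, and let $\Sigma_*$ be the second-moment matrix of $\zeta^{\otimes d}$ under $\mu_*$. Put $n=\lceil\gamma^{-4}\rceil$. The empirical version of $\Sigma_*$ from $n$ independent draws has expected squared Frobenius error at most $1/n$. We can therefore select $\zeta^1,\dots,\zeta^n\in\mathcal X$ whose empirical matrix $\Sigma$ satisfies $\|\Sigma-\Sigma_*\|_{\rm op}\le\gamma^2$.

Request the integrals of the functions
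$$\phi_{lj}(\zeta)=\langle\zeta^l,\zeta\rangle^d\,\zeta_j,\qquad l\le n,\ j\in J,$$
and of all products of two of them, including squares. There are at most $2n^2N^2\le8N^2\gamma^{-8}$ requests.

*Decomposing a tensor of order $d$.* Let $\Pi$ be the orthogonal projection onto the eigenspaces of $\Sigma$ with eigenvalues at least $\gamma^2$. Then $\|(I-\Pi)\alpha\|_{\mu_*}^2\le2\gamma^2\|\alpha\|^2$. By (A.2),
$$\|(I-\Pi)\alpha\|_\mu\le(\gamma_d+2\gamma)\|\alpha\|\qquad\text{for every }\mu\in\mathcal V_d.\tag{A.3}$$
Put $\alpha'=\Sigma^\dagger\Pi\alpha$ and $c_l=\langle\alpha',(\zeta^l)^{\otimes d}\rangle/n$. Then $\Pi\alpha=\Sigma\alpha'$, and Cauchy–Schwarz gives
$$\Pi\alpha=\sum_lc_l(\zeta^l)^{\otimes d},\qquad\sum_l|c_l|\le\langle\alpha',\Sigma\alpha'\rangle^{1/2}\le\|\alpha\|/\gamma.\tag{A.4}$$

*Passing to order $d+1$.* Let $\alpha$ be a unit tensor of order $d+1$, with slices $(\alpha_j)_{j\in J}$ along its last index. Write $\langle\alpha,\zeta^{\otimes(d+1)}\rangle=g_1+g_2$, where
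$$g_1=\sum_j\langle\Pi\alpha_j,\zeta^{\otimes d}\rangle\zeta_j,\qquad g_2=\sum_j\langle(I-\Pi)\alpha_j,\zeta^{\otimes d}\rangle\zeta_j.$$
Since $\|\zeta\|\le1$, we have $g_2^2\le\sum_j\langle(I-\Pi)\alpha_j,\zeta^{\otimes d}\rangle^2$. Hence (A.3) gives $\|g_2\|_{L^2(\mu)}\le\gamma_d+2\gamma$ for every $\mu\in\mathcal V_d$.

By (A.4), $g_1$ is a combination of the $\phi_{lj}$ whose coefficients have absolute sum at most $\sqrt N/\gamma$. Any $\mu,\mu'\in\mathcal V_{d+1}$ agree on each request to within $\gamma^4/N$. Therefore
$$\Bigl|\int g_1^2\,d(\mu-\mu')\Bigr|\le\gamma^2,\qquad\Bigl|\int g_1\,d(\mu-\mu')\Bigr|\le\gamma.$$
The triangle inequality gives both parts of (A.2) at order $d+1$, with constant $2(\gamma_d+2\gamma)+\gamma=\gamma_{d+1}$. ∎

### A.4. Proof of Theorem 1

*Feasibility.* Since $N=\rho s/2$ and $\rho\ge2$, we have $k\le1+C_3\log(1/\varepsilon)+\log_2s$. Also $D\le17Ak$. Once $A$ and $C_3$ are fixed, a sufficiently large $C$ ensures that $s\ge C\log(1/\varepsilon)$ implies $s\ge4$ and $D\le m$. Lemma 2 then applies. The algorithm has $k$ batches.

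*Number of customers.* The choice of $k$ gives $N\le\rho^k$. We also have $4\le\rho^2$ and $h^{-1}\le\rho^3$. For $d\le2k$, the bias in Lemma 2 is therefore at most
$$\rho^{9k-D}=\gamma^4\rho^{-4k}\le\frac{\gamma^4}{4N^2}.$$
The bound on $|X|$ and the total number of requests over all products are both $\rho^{O(Ak)}$.

Apply Hoeffding's inequality conditionally on the earlier batches, and take a union bound. With $\rho^{O(Ak)}\log(1/\delta)$ customers in total, all sampling errors are at most $\gamma^4/(4N^2)$ with probability at least $1-\delta$. On this event every request has the accuracy required by Lemma 3, and $|\widehat f_0-f_0|\le\gamma$. If some set $\mathcal V_d$ is empty, the algorithm stops and reports zeros.

Since $\rho^k\le N^2\varepsilon^{-C_3\log\rho}$, the number of customers has the stated form.

*Accuracy.* Work on the event above, and fix a target $S\ni i$ and $1\le d\le k$. We can write $e_d(y\circ\xi)=\langle\alpha,\zeta^{\otimes d}\rangle$, where $\alpha$ is $N^{d/2}y^{\otimes d}/d!$ with its entries at repeated indices set to zero. Since $\|y\|_2^2\le2K$,
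$$b^d\|\alpha\|\le\frac{(b\sqrt{2NK})^d}{d!},\qquad b\sqrt{2NK}\le Uh^{-2}\sqrt\rho\le\frac{272Ak\rho^4}{\theta}.$$
The last step uses $\sqrt\rho\,\log(4\rho)\le\rho^2$. For $x\ge k\ge d$ we have $x^d/d!\le(ex/k)^k$. Thus $b^d\|\alpha\|\le(272eA\rho^4/\theta)^k$.

By (2),
$$|e_d(y\circ w)|\le\frac{(2u/h^2)^d}{d!}\le\Bigl(\frac{2}{\theta h^2}\Bigr)^ke^{\theta u}.$$
Combining Lemma 3 with (3) and (4), and using $h^D\le\gamma$, gives
$$|\widehat f_d-f_d|\le5M2^k\gamma\Bigl(\frac{272eA\rho^4}{\theta}\Bigr)^k+M\Bigl(\frac2{\theta h^2}\Bigr)^kh^D\le(C_1A\rho^{4-A})^k.$$
It follows that $\sum_{d\le k}|\beta_d|\,|\widehat f_d-f_d|\le(C_2A\rho^{4-A})^k$. Neither $C_1$ nor $C_2$ depends on $A$ or $C_3$.

Fix an integer $A\ge4$ with $C_2A2^{4-A}\le1/2$. Lemma 1 then yields
$$K\,|\widehat p(i\mid S)-p_G(i\mid S)|\le2^{-k}+\frac{M\kappa^{k+1}}{1-\kappa}.$$
Fix $C_3$ so that the right side is at most $\varepsilon/2$. The bound holds for all $i$ and all targets $S\ni i$ on the same event. Every target revenue is therefore estimated to within $\varepsilon/2$, and every contrast to within $\varepsilon$. ∎

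## B. Proofs for the Lower Bounds and Regret

We use a standard coupling bound. Let $P_G$ be the law of the stopped history and the output under $G$. Then
$$\mathrm{TV}(P_G,P_{G'})\le\frac12\,\mathbb E_G\sum_{t\le\tau}\|p_G(\cdot\mid S_t)-p_{G'}(\cdot\mid S_t)\|_1.\tag{B.1}$$
To prove it, run both experiments with common randomization and couple their choices maximally until they first differ. If an $(\varepsilon,1/4)$-accurate experiment faces two distributions whose values of one contrast differ by more than $2\varepsilon$, the left side is at least $1/2$.

### B.1. The Hard Family

Let $S_0$ consist of $\lfloor K/2\rfloor$ products with revenue one. Split $\lceil K/2\rceil$ as evenly as possible into integers $n_1,\dots,n_k$. Then $K/(4k)\le n_l\le2K/k$.

Put $L=\lfloor N/K\rfloor$. Form $k$ groups of *trial products* outside $S_0$, where group $l$ consists of $L$ disjoint blocks of size $n_l$. Trial products have a common revenue $r\in\{0,1/8\}$. At most $LK\le N$ products have been used. All other products have zero attraction.

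Under $G_0$, a customer belongs to one of two equally likely segments. Independently, she likes each block with probability $1/2$.

- In segment 1, each incumbent product has attraction $1/(3|S_0|)$, and each product in a liked block has attraction $1/K$.
- In segment 2, each product in a liked block has attraction $3/(4K)$.

All remaining attractions are zero. Every attraction is at most $1/K$, so $G_0\in\mathcal G(1,0)$.

For an offer $Q$, let $z$ be its number of trial products. Let $Y$ be its number of liked trial products divided by $K$. If $Q\supseteq S_0$, the conditional revenues in the two segments are
$$r+\frac{1/4-r}{1+3Y/4}\qquad\text{and}\qquad r-\frac{r}{1+3Y/4}.$$
Omitting an incumbent product cannot increase either. Hence
$$R_{G_0}(Q)\le r+\Bigl(\frac18-r\Bigr)\mathbb E\frac1{1+3Y/4},\qquad\text{with equality if }Q\supseteq S_0.$$
For $r=1/8$, every offer containing $S_0$ is optimal and earns $1/8$. For $r=0$, the incumbent is optimal. In that case $Y\le1$ and $\mathbb EY=z/(2K)$ give
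$$d_{G_0}(Q)\ge\frac18\cdot\frac37\,\mathbb EY\ge\frac z{40K}.\tag{B.2}$$

An index $a\in[L]^k$ selects one block from each group. Let $S^a$ be the union of $S_0$ and these blocks, so that $|S^a|=K$. Let $\chi_a=1$ if the customer likes an even number of the selected blocks, and $\chi_a=-1$ otherwise. Define $G_a$ by the density $1+\frac12\mathbf 1\{\text{segment }1\}\chi_a$ relative to $G_0$.

**Lemma EC.1.** *Put $g=32^{-k-1}$. Then $R_{G_a}(S^a)-R_{G_0}(S^a)\ge g$. If $Q$ is disjoint from one of the blocks selected by $a$, its choice law is the same under $G_a$ and $G_0$. For every feasible $Q$,*
$$\sum_{a\in[L]^k}\|p_{G_a}(\cdot\mid Q)-p_{G_0}(\cdot\mid Q)\|_1\le\Bigl(\frac z{2K}\Bigr)^k.\tag{B.3}$$

*Proof.* Use $1/(1+x)=\int_0^\infty e^{-v(1+x)}dv$ and the independence of the blocks. The revenue difference equals
$$\frac14\Bigl(\frac14-r\Bigr)\int_0^\infty e^{-v}\prod_{l\le k}\frac{1-e^{-3vn_l/(4K)}}2\,dv.\tag{B.4}$$
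The range $v\ge k$ contributes at least $\{e^{-1}(1-e^{-3/16})/2\}^k\ge32^{-k}$ to the integral. The prefactor is at least $1/32$. This proves the first claim. The second follows by averaging over the block that $Q$ misses.

For (B.3), let $\mathbb E_1$ denote expectation under $G_0$ given segment 1. For each outcome $i$,
$$|p_{G_a}(i\mid Q)-p_{G_0}(i\mid Q)|\le\frac14\int_0^\infty e^{-v}\,\bigl|\mathbb E_1[\chi_aV_ie^{-vY}]\bigr|\,dv.$$
The expectation factors over blocks. Let $z_{l,j}$ be the number of products of $Q$ in block $j$ of group $l$.

- If $i$ is a trial product, its block together with the factor $V_i$ contributes at most $1/(2K)$ in absolute value.
- Any other selected block contributes $(1-e^{-vz_{l,a_l}/K})/2\le vz_{l,a_l}/(2K)$.
- Any other unselected block contributes at most one.

Put $\varphi=z/(2K)\le1/2$. For any set $I$ of $n$ groups, the arithmetic–geometric mean inequality gives
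$$\sum_{(a_l)_{l\in I}}\int_0^\infty e^{-v}\prod_{l\in I}\frac{vz_{l,a_l}}{2K}\,dv=n!\prod_{l\in I}\frac{\sum_jz_{l,j}}{2K}\le\varphi^n.$$
The outcomes other than trial products have total attraction at most $4/3$. Summed over $a$, their integrals contribute at most $\frac43\varphi^k$. Each of the $z$ trial products contributes at most $(\varphi^{k-1}+\varphi^k)/(2K)$, where the two terms cover the indices that do and do not select its block. The left side of (B.3) is thus at most $\frac14(\frac43+1+\varphi)\varphi^k\le\varphi^k$. ∎

### B.2. Proof of Theorem 2

Take $r=0$. The contrast $R(S^a)-R(S_0)$ differs by at least $g>2\varepsilon$ between $G_0$ and $G_a$. Hence $\mathrm{TV}(P_{G_0},P_{G_a})\ge1/2$ for every $a$.

We use locality only through the fact that, under $G_0$, every offer has $z_t\le s$ trial products. If $s<k$, every offer misses a selected block. The total variation distance is then zero, a contradiction.

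In general, sum (B.1) over $a$ and apply (B.3) and (B.2):
$$L^k\le\mathbb E_{G_0}\sum_{t\le\tau}\Bigl(\frac{z_t}{2K}\Bigr)^k\le20\Bigl(\frac s{2K}\Bigr)^{k-1}\mathbb E_{G_0}\sum_{t\le\tau}d_{G_0}(S_t).$$
The revenue cost is therefore at least $(2LK/s)^{k-1}/20$. Finally, $2LK/s\ge\max\{2,N/s\}\ge\sqrt\rho$. ∎

### B.3. Proof of Theorem 3

Keep the incumbent from Appendix B.1 and use segment 1 only. Take $\lceil K/2\rceil$ pairs of trial products with revenue zero, with $n_l$ pairs in group $l$. An orientation $\pi$ labels one product of each pair as first and the other as second.

Under $G_\pi$, independently in each group, the customer likes either all first products or all second products, with equal probability. Liked products have attraction $1/K$, and other trial products have attraction zero. Let $\chi=1$ if she likes the first products in an even number of groups, and $\chi=-1$ otherwise. Let $G'_\pi$ have density $1+\chi/2$ relative to $G_\pi$.

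Consider the offer consisting of $S_0$ and all first products. Its revenue differs between the two distributions by $1/8$ times the integral in (B.4), which exceeds $2\varepsilon$. The revenue of $S_0$ is unchanged. Thus $\mathrm{TV}(P_{G_\pi},P_{G'_\pi})\ge1/2$ for every $\pi$.

Draw $\pi$ uniformly and fix an offer $Q$. Let $Z_l$ be the number of first products of $Q$ in group $l$ minus the number of second products. The $Z_l$ are independent, and $\mathbb E_\pi|Z_l|\le\sqrt{n_l}\le\sqrt{2K/k}$.

The expectation $\mathbb E[\chi V_ie^{-vY}]$ factors over groups. Set aside the group containing $i$, or group 1 if there is none. Its factor, including $V_i$, is bounded by the largest possible value of $V_i$. These largest values sum to at most two over all outcomes. Every other group contributes at most $v|Z_l|/(2K)$ in absolute value. Therefore
$$\mathbb E_\pi\|p_{G'_\pi}(\cdot\mid Q)-p_{G_\pi}(\cdot\mid Q)\|_1\le(k-1)!\Bigl(\frac{\sqrt{2K/k}}{2K}\Bigr)^{k-1}\le\Bigl(\frac k{2K}\Bigr)^{(k-1)/2}.$$

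Since $k\ge2$, the choice law of each singleton is the same under all these distributions. The pilot contributes nothing to (B.1), and the subsequent schedule is independent of $\pi$. Offers without trial products also contribute nothing.

Averaging (B.1) over $\pi$ shows that the expected number of offers with a trial product is at least $(2K/k)^{(k-1)/2}$. As in (B.2), each costs at least $\frac14\cdot\frac37\cdot\frac1{2K}\ge\frac1{20K}$ under $G_\pi$. ∎

### B.4. Proof of Theorem 4

*Upper bound.* Put $\lambda=\log(2N/K)$. For every $\varepsilon\in(0,1/2]$, there is an $(\varepsilon,\varepsilon)$-accurate experiment with at most $N^{C_4}\varepsilon^{-C_4\lambda}$ customers. If $K\ge C\log(1/\varepsilon)$, this is Theorem 1 with $s=K$. Otherwise there are at most $(eN/K)^K\le e^{2K\lambda}\le\varepsilon^{-2C\lambda}$ assortments. Offering each directly and applying Hoeffding's inequality gives the claim.

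Run this experiment, and then offer the assortment with the largest estimated contrast against the empty set. Expected regret is at most $N^{C_4}\varepsilon^{-C_4\lambda}+3\varepsilon T$. The choice $\varepsilon=\min\{1/2,T^{-1/(1+C_4\lambda)}\}$ gives the bound.

*Lower bound.* Use the family of Appendix B.1 with $r=1/8$ and
$$k=\max\{8,\lceil\log(2T)/\log L\rceil\}\le K/2.$$
Call $Q$ *good for $a$* if $R_{G_a}(Q)-R_{G_0}(Q)>g/2$. We have $R_{G_a}(S^a)\ge1/8+g$ and $R_{G_0}\le1/8$. Every offer that is not good for $a$ therefore costs at least $g/2$ under $G_a$.

By (B.3), an offer is good for at most $2/g$ indices. Since $L^kg\ge2^k/32\ge8$, this is at most a quarter of all indices. Let $X_a$ be the fraction of the $T$ offers that are good for $a$. The average of $\mathbb E_{G_0}X_a$ over $a$ is at most $1/4$.

By (B.1) and (B.3), the average of $\mathrm{TV}(P_{G_0},P_{G_a})$ is at most $T/(2L^k)\le1/4$. Some $a$ therefore has $\mathbb E_{G_a}X_a\le1/2$, and regret under this $G_a$ is at least $gT/4$. Finally, $k\le8+\log(2T)/\log L$ gives $g\ge32^{-9}(2T)^{-5/\log_2L}$. ∎
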